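# EDGE-BY-EDGE ROUNDING FOR CAPACITATED VEHICLE ROUTING ON TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider vehicle routing with unsplittable weights on a tree of total length $L$, with one depot and an unlimited fleet of identical vehicles. We show that any fractional solution of the set partitioning formulation can be rounded in deterministic polynomial time so that, on all edges at once, a traffic of $x$ vehicles becomes at most $(1+\varepsilon)x+O(\varepsilon^{-1}\log^4(2/\varepsilon))$, for any prescribed $0<\varepsilon\le1$. This yields routes of total length $z_{LP}+O(\sqrt{z_{LP}L}\,\log^2(z_{LP}/L))$, where $z_{LP}$ is the fractional optimum. The best previous error exponent was $3/5$, and it applied only to paths. The exponent $1/2$ is optimal even on paths: unconditionally for the integrality gap, and for polynomial algorithms unless P = NP.

**Key words:** vehicle routing, trees, set partitioning, discrepancy, additive approximation.

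---

Let $T=(V,E)$ be a tree on $n$ vertices, rooted at a depot $v_1$, with edge lengths $\ell_e\ge0$ of sum $L>0$. Vertex $v_i$ has an integer weight $q_i$ between $0$ and the vehicle capacity $Q$, with $q_1=0$. Vertices of positive weight are *customers*. We assume that every pendant vertex other than the depot is a customer. Edges of length zero allow several customers to share a site. Let $V_e$ be the set of vertices that edge $e$ separates from the depot.

A *route* is a nonempty set $R$ of customers of weight $q(R)\le Q$. It *uses* $e$ if it meets $V_e$, and its length is twice that of the edges it uses. The capacitated vehicle routing problem on trees (TCVRP) asks for a partition of the customers into routes of least total length $z^*$.

A *fractional solution* gives each route a value $x_R\ge0$, so that the routes containing any given customer have total value 1. Its *traffic* on $e$ and its length are

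$$x(e)=\sum_{R\text{ uses }e}x_R,\qquad z(x)=2\sum_{e\in E}\ell_e\,x(e).$$

The minimum $z_{LP}$ of $z(x)$ is the set partitioning bound (Balinski and Quandt 1964). Since $1\le x(e)\le n$, we have $2L\le z_{LP}\le z^*\le2nL$. The ratio $z^*/(2L)$ is the average traffic along the network in an optimal solution. It plays the role that the number of bins plays in bin packing.

Labbé, Laporte and Mercure (1991) studied the TCVRP one edge at a time. They bounded the traffic on $e$ from below by the bin packing number $b(V_e)$, and constructed a solution with traffic at most $2\lceil q(V_e)/Q\rceil$ on every edge. Their ratio of 2 stood until Mathieu and Zhou (2025) obtained $3/2+\varepsilon$. No ratio below $3/2$ is possible unless P = NP, although the case of equal weights has an approximation scheme (Mathieu and Zhou 2023).

The barrier of $3/2$ comes from instances with two or three vehicles. In bin packing it disappears as the optimum grows (Fernandez de la Vega and Lueker 1981, Karmarkar and Karp 1982), and a logarithmic number of extra bins suffices (Hoberg and Rothvoss 2017). For routing on a path, known as the train delivery problem, Das et al. (2010) gave an asymptotic approximation scheme. Rothvoss (2012) then gave a randomized algorithm with additive error $O((z^*)^{3/5})$ when $L=1$. We know of no comparable bound for trees.

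This paper determines the error exponent for all trees and all weights. There are three main results.

(i) For $0<\varepsilon\le1$, every fractional solution $x$ can be rounded in polynomial time to a solution with at most $(1+\varepsilon)x(e)+O(\varepsilon^{-1}\log^4(2/\varepsilon))$ vehicles on every edge $e$. The additive term depends neither on the tree nor on $Q$.

(ii) A solution of length $z_{LP}+O(\sqrt{z_{LP}L}\,\log^2(z_{LP}/L))$ can be found in polynomial time. Its ratio to the optimum tends to 1 whenever the average traffic tends to infinity.

(iii) The exponent $1/2$ in (ii) cannot be lowered, even on paths. Unless P = NP, this remains true if a polynomial algorithm is compared with $z^*$ instead of $z_{LP}$.

These results concern heavy traffic. They do not improve the ratio $3/2+\varepsilon$ when $z^*/L$ is bounded.

The difficulty in (i) is that a route may contain many small customers in distant branches, so that rounding its value disturbs many constraints. We therefore do not round routes. We decompose each route into merges of two or three loads, round the merges, and assemble new routes from those selected. On a tree, this decomposition adds no traffic.

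Several ingredients have precedents. Merging loads at vertices is the basic step of Labbé et al., and our merging order resembles the tree contraction of Miller and Reif (1985). In bin packing, Hoberg and Rothvoss (2017) use intermediate containers, and Doron-Arad (2026) encodes a bin as a chain of three-item steps. Eisenbrand et al. (2013) relate packing to the discrepancy of permutations. Our discrepancy estimate uses the method of Beck and Fiala (1981).

Section 1 compares the two lower bounds and shows how to compute a good fractional solution. Section 2 prepares that solution for rounding. Results (i) and (ii) are proved in section 3, and (iii) in section 4. Logarithms are in base 2, and implied constants are absolute.

## 1. Lower bounds

The bin packing bound $\underline z=2\sum_e\ell_e\,b(V_e)$ cannot support a result such as (ii), because optimal packings of nested subtrees may be incompatible. The following example adapts the item sequence of Yao (1980).

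**Proposition 1** (gap of the bin packing bound).

*There are paths with $L=3$ and $\underline z$ arbitrarily large for which $z_{LP}\ge\frac32\underline z$.*

**Proof.**

Let $Q=100$ and let $r$ be a multiple of 6. Place $r$ customers of each of the weights 15, 34 and 51 at distances 3, 2 and 1, respectively. Then $\underline z=2(r/6+r/2+r)=10r/3$.

Give the three kinds of customer the prices 1, 2 and 2. Every route has price at most $\lfloor100/15\rfloor=6$. A route without weight 15 has price at most 4, and a route with only weight 51 has price 2. Thus no route is shorter than its price, and $z_{LP}\ge5r$. □

We therefore work with $z_{LP}$. Limits on traffic can be included at no extra effort. Given integers $1\le u_e\le n$, let $z_{LP}(u)$ be the least length of a fractional solution with $x(e)\le u_e$ for all $e$. Taking every $u_e=n$ gives $z_{LP}$.

**Proposition 2** (computing a fractional solution).

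*If the limits $u$ admit a fractional solution, one can find in polynomial time a fractional solution $x$ with $z(x)\le z_{LP}(u)+2L$ and $x(e)\le u_e+1$ for all $e$.*

**Proof.**

We use the multiplicative weights method in the following form (Arora et al. 2012, section 3.3). Suppose that $O(n)$ affine functions take values in $[-n,n]$ on a convex set $P$. Suppose also that, for any convex combination of them, an oracle returns a point of $P$ where the combination is at least $-\eta$. Then, with a number of calls polynomial in $n$ and $1/\eta$, one finds an average of returned points where every function is at least $-3\eta$.

Let $\eta=1/(15n)$ and $P=\{x\ge0:\sum_Rx_R\le n\}$. For a trial value $Z\in\{L,2L,\dots,2nL\}$, take the functions

$$\sum_{R\ni v_i}x_R-1\quad(v_i\text{ a customer}),\qquad u_e-x(e)\quad(e\in E),\qquad \frac{Z-z(x)}{2L}.$$

If $Z\ge z_{LP}(u)$, they are all nonnegative at some point of $P$. The oracle then only has to maximize a convex combination to within $\eta$.

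The maximum is attained at $x=0$, or by giving value $n$ to a route that maximizes

$$\sum_{v_i\in R}\alpha_i-\sum_{e\text{ used by }R}\beta_e$$

for certain $\alpha_i,\beta_e\in[0,1]$. Rounding these coefficients to multiples of $\eta/(4n^2)$ changes this expression by at most $\eta/(2n)$, and so loses at most $\eta$ in the oracle. The rounded problem is solved by dynamic programming. For each $e$ and each of the polynomially many objective values, record the least weight of a nonempty set of customers in $V_e$ attaining that value, counting only $e$ and the edges below it. Sibling branches are combined one at a time.

Keep the first $Z$ for which the method succeeds, so that $Z\le z_{LP}(u)+L$. Divide the resulting point by $1-3\eta$. Every customer is now covered at least once, the traffic is at most $u_e+1$, and the length is at most $Z+L$. Finally, delete each customer from routes whose total value equals its excess coverage. This splits at most one route per customer and increases no traffic. □

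## 2. Preparation of the fractional solution

In this section and the next, weights are scaled so that $Q=1$. Fix an integer $h\ge3$ and put $\delta=2^{-h}$.

Number the vertices in depth-first preorder, so that each $V_e$ is an interval. Sorting by location always refers to this order. A set of objects located at vertices *straddles* $e$ if it has members both inside and outside $V_e$. We repeatedly use the following fact: if objects are sorted by location and cut into consecutive groups, at most two groups straddle any given edge.

We first eliminate small weights. Scan the customers of weight below $\delta$ in order, closing a *bundle* as soon as its weight reaches $\delta$. Each bundle weighs less than $2\delta$ and is located at its first customer. Any customers left at the end receive one vehicle of their own and are deleted from the fractional routes.

The bundles and the customers of weight at least $\delta$ are called *items*. They occupy distinct vertices and form a new instance on $T$.

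**Proposition 3** (small weights).

*A fractional solution $x$ can be converted in polynomial time into a fractional solution $x'$ for the items, with $x'(e)\le(1+2\delta)x(e)+6$ for all $e$. An integer solution for the items gives one for the customers with at most three more vehicles on each edge.*

**Proof.**

For the second statement, the only new vehicles on $e$ are the extra vehicle and those carrying the at most two bundles that straddle $e$.

For the first, consider a route $R$ of $x$. For each bundle $B$ meeting $R$, let $p_B=q(R\cap B)/q(B)$. Consider the polytope of vectors $p'$, indexed by these bundles, such that

$$0\le p'_B\le1,\qquad\sum_Bq(B)p'_B=\sum_Bq(B)p_B.$$

Write $p$ as a convex combination of at most $n+1$ extreme points. Each has at most one fractional coordinate. For an extreme point $p'$ with coefficient $\lambda$, take the customers of $R$ of weight at least $\delta$ and the bundles with $p'_B=1$. This set weighs at most $q(R)$. If it is nonempty, make it a route of value $\lambda x_R$.

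The new routes cover each unbundled customer exactly once. They cover bundle $B$ to an extent $1-d_B$, where the shortfall $d_B\in[0,1]$ is the sum of the terms $\lambda x_Rp'_B$ with $p'_B$ fractional.

If $R$ does not use $e$, a route derived from it can use $e$ only through a straddling bundle. The new routes therefore have traffic at most $x(e)+2$. Similarly, the shortfall of a bundle contained in $V_e$ comes only from routes using $e$, and each extreme point contributes to at most one bundle. Hence

$$\sum_{B\text{ located in }V_e}d_B\le x(e)+2.$$

To cover the shortfalls, lay half-open intervals of lengths $d_B$ end to end, in order of location. Choose $\theta$ uniformly in $[0,1)$ and select the bundles whose intervals meet $\theta+\mathbb Z$. Bundle $B$ is selected with probability $d_B$. Cut the selected sequence into groups of $1/(2\delta)$ bundles, the last possibly smaller. Each group is a route.

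Apart from the last group and at most two straddling ones, a group using $e$ has $1/(2\delta)$ bundles located in $V_e$. The expected number of groups using $e$ is thus at most $2\delta(x(e)+2)+3$. There are at most $n+1$ distinct outcomes. Add all their routes, with the probabilities of the outcomes as values. Every item is now covered exactly once, and the traffic is at most $(1+2\delta)(x(e)+2)+3\le(1+2\delta)x(e)+6$. □

We next decompose a route of items. The following terms are needed.

- A *parcel* $p$ has a location and a weight $w(p)\in[\delta,1]$. Every item is a parcel.
- A *merge* has two or three parcels as inputs. Its output is a new parcel of their total weight, located at one of the inputs.
- A *delivery* has one input and no output.
- An *operation* is a merge or a delivery. Its *destination* is the location of the output for a merge, and the depot for a delivery.
- A *slot* is a pair $(o,p)$, where $p$ is an input of operation $o$. It has the weight and location of $p$. It *exits* $e$ if it is located in $V_e$ and the destination of $o$ is not.

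**Proposition 4** (decomposition of a route).

*For every route $R$ of items, one can construct in polynomial time a set of operations such that*

*(a) the inputs are the items of $R$ and the outputs of the merges, each being used exactly once;*

*(b) every slot is located at an item of $R$;*

*(c) there are fewer than $2/\delta$ slots, of total weight at most $h+1$;*

*(d) at most one slot exits any given edge.*

**Proof.**

Start with the items of $R$ and proceed in rounds. Let $p_1,\dots,p_t$ be the current parcels, sorted by location. If $t=1$, deliver $p_1$ and stop.

Otherwise, each $p_j$ with $j$ even chooses one of its neighbours $p_{j-1}$ and $p_{j+1}$. It takes the one whose lowest common ancestor with $p_j$ is deeper in the tree, breaking ties arbitrarily, and it takes $p_{j-1}$ if $j=t$. Each chosen parcel is merged, at its own location, with the one or two parcels that chose it. The other parcels of odd index are unchanged.

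Properties (a) and (b) are immediate. Initially $t\le2^h$, and a round replaces $t$ by $\lceil t/2\rceil$. There are thus at most $h$ rounds of merges, followed by the delivery. The inputs of each round weigh at most 1 in total, and there are fewer merges than items. This proves (c).

Suppose that the slot of $p_j$ in a merge exits $e$. Then $j$ is even, and $V_e$ contains $p_j$ but not the neighbour it chose. By the rule of choice, $V_e$ does not contain the other neighbour either. Since $V_e$ is an interval, $p_j$ is its only current parcel. After this round $V_e$ contains no current parcel, so no other slot of this round or a later one exits $e$. This proves (d). □

The last tool rounds variables along several orders at once. It is essential that the error on a segment depend only on that segment, and not on the number of variables.

A *list* is a sequence of elements of a finite set $J$, with repetitions allowed. A *segment* is a set of consecutive entries of a list. For a vector $\xi$ indexed by $J$, let $\xi(S)$ be its sum over the entries of $S$, counted with multiplicity.

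**Proposition 5** (rounding along lists).

*Let $\xi\in[0,1]^J$ be rational. Consider lists in which each element of $J$ occurs at most ten times altogether. One can find in polynomial time $y\in\{0,1\}^J$ such that every segment $S$ satisfies*

$$|y(S)-\xi(S)|=O\!\left(\frac{\bigl(h+\log(2+\xi(S))\bigr)^3}{h}\right).$$

**Proof.**

The *position* of an entry is the sum of $\xi$ over the preceding entries of its list. For $j\ge0$ with $2^j\le10|J|$, a *cell* of level $j$ consists of the entries of one list with positions in $[i2^j,(i+1)2^j)$, for some integer $i$. Give such a cell the tolerance

$$\Delta_j=10(h+j)(h+j+1)/h.$$

By telescoping, the sum of $10/\Delta_j$ over these finitely many levels is less than 1.

Start from $y=\xi$. Call a cell *active* if the number of its entries with a fractional variable exceeds its tolerance. Let each such entry pay $1/\Delta_j$ to its cell of level $j$, for every $j$. Each fractional variable pays less than 1 in total, and each active cell receives more than 1. So, while fractional variables remain, they outnumber the active cells.

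Fix the integer variables and the sums over active cells, and move to an extreme point of the resulting polytope in $[0,1]^J$. At least one more variable becomes integer. Repeat until $y$ is integer. A cell keeps its original sum while it is active, and afterwards the sum changes by at most its tolerance. Thus the final error on a cell of level $j$ is at most $\Delta_j$.

A segment $S$ consists of parts of at most two cells of level 0, together with all entries of its list whose positions lie in a half-open interval with integer ends and length at most $\xi(S)$. A cell of level 0 has $\xi$-sum less than 2, so the error on any part of it is at most $2+\Delta_0$. The interval is a disjoint union of dyadic intervals, with at most two of each level and all of length at most $\xi(S)$. The total error is therefore at most

$$2(2+\Delta_0)+2\sum_{0\le j\le\log(2+\xi(S))}\Delta_j,$$

which gives the stated bound. □

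## 3. Rounding algorithm and upper bound

The algorithm receives a fractional solution $x$, given by its routes of positive value and their rational values. It does not consult the edge lengths.

**Step 1. Bundling**

Form the items and compute $x'$ by Proposition 3.

**Step 2. Decomposition**

Apply Proposition 4 to every route $R$ of $x'$, and give each of its operations $o$ the value $\xi_o=x'_R\le1$. Items are shared among routes, but outputs of different merges are distinct parcels. Define the *mass* $\mu(p)$ to be 1 for an item, and $\xi_o$ for the output of $o$. By Proposition 4(a), every parcel $p$ satisfies

$$\sum_{o:\ (o,p)\text{ is a slot}}\xi_o=\mu(p).\tag{1}$$

**Step 3. Formation of blocks**

For $c=0,\dots,h$, let class $c$ consist of the parcels with weight in $[2^{-c},2^{1-c})$. Put $k=h^32^h$. Sort each class by location and cut it into *blocks*, closing a block as soon as its mass reaches $k$. Every block has mass less than $k+1$, and all but the last of each class have mass at least $k$. A slot $(o,p)$ is assigned to the block of $p$.

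**Step 4. Selection of operations**

The *apex* of a slot is the lowest common ancestor of its location and the destination of its operation. Form the following lists, in which a slot stands for its operation:

(A) for each block, its slots, by non-increasing weight;

(B) for each block, the merges whose outputs belong to it, by non-increasing output weight;

(C) all slots, sorted by location;

(D) all slots, sorted by apex.

An operation occurs at most $3+1+3+3=10$ times. Apply Proposition 5 and select the operations with $y_o=1$. Their slots are *open*. The items and the outputs of selected merges are *present*.

**Step 5. Filling of slots**

In each block, take the present parcels by non-increasing weight. Put each one into an empty open slot of that block whose weight is at least its own. If there is none, *reject* the parcel.

**Step 6. Creation of routes**

Give one vehicle to each selected delivery. Sort the rejected parcels by location and load them onto further vehicles in that order, starting a new vehicle whenever the next weight $w(p)$ does not fit.

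Each item follows a *chain*. If its current parcel was put into a slot of a merge, it passes to the output of that merge. The chain ends at a delivery or at a rejected parcel, and the corresponding vehicle collects the item. Discard empty vehicles and undo the bundling. □

**Proposition 6** (edge-by-edge guarantee).

*For every TCVRP instance, every fractional solution $x$ and every $0<\varepsilon\le1$, there is a solution in which the number $m(e)$ of vehicles using $e$ satisfies*

$$m(e)\le(1+\varepsilon)\,x(e)+O\bigl(\varepsilon^{-1}\log^4(2/\varepsilon)\bigr)\qquad\text{for all }e\in E.$$

*With a suitable $h$, the algorithm finds it in time polynomial in $\log(2/\varepsilon)$ and in the sizes of the instance and of $x$.*

**Proof.**

*Feasibility.* A slot of a merge is strictly lighter than the output. Weights therefore increase strictly along a chain, so every chain ends and every item is collected exactly once.

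By induction on weight, the items whose chains pass through a parcel $p$ weigh at most $w(p)$ in total. Indeed, the weight of an output is the sum of the weights of the slots of its merge, and each slot holds at most one parcel, no heavier than itself. Hence all vehicles respect the capacity.

*Rejections in a block.* Fix a block and a threshold $\tau$. Let $M<k+1$ be the mass of its parcels of weight at least $\tau$. By (1), its slots of weight at least $\tau$ form a segment of list (A) with $\xi$-sum $M$. Since $\log(k+3)=O(h)$, at least $M-O(h^2)$ of them are open. Items have mass 1 and are always present, so list (B) shows likewise that at most $M+O(h^2)$ parcels of weight at least $\tau$ are present. In particular, a block has $O(k)$ present parcels.

If the block has rejections, let $\tau$ be the weight of its last rejected parcel. When that parcel was rejected, every open slot of weight at least $\tau$ already held a parcel of weight at least $\tau$. The number of rejections is thus at most the difference of the two counts above. Denote this bound by $D=O(h^2)$.

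*Vehicles on an edge.* Fix $e$ and write $X=x'(e)$. Consider a vehicle collecting an item located in $V_e$. Let $p$ be the last parcel located in $V_e$ on the chain of this item. There are three cases:

1. $p$ was put into a slot located outside $V_e$;
2. $p$ was put into a slot located in $V_e$;
3. $p$ was rejected.

All chains through a given parcel or slot end in the same vehicle. It therefore suffices to count parcels in case 1 and slots in case 2.

*Case 1.* The block of $p$ straddles $e$. There are at most two such blocks in each class, so this case accounts for $O(hk)=O(h^42^h)$ vehicles.

*Case 2.* By the choice of $p$, the slot exits $e$. The slots located in $V_e$ form a segment $S$ of list (C), and those with apex in $V_e$ form a segment $S'$ of list (D). As sets of slots, $S'\subseteq S$, and $S\setminus S'$ consists exactly of the slots exiting $e$. By Proposition 4(b), only routes using $e$ contribute to $S$. Parts (d) and (c) then give

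$$\xi(S)-\xi(S')\le X,\qquad\xi(S')\le\xi(S)\le2X/\delta.$$

Moreover, $\log(2+2X/\delta)\le2h+1+\log(2+\delta X)$. By Proposition 5, the number of open slots exiting $e$ is

$$y(S)-y(S')\le X+O\bigl(h^2+\log^3(2+\delta X)\bigr)\le X+O(h^2+\delta X).$$

*Case 3.* Let $W$ be the weight of the rejected parcels located in $V_e$. Equation (1) and Proposition 4(b),(c) give

$$\sum_{p\text{ located in }V_e}\mu(p)w(p)\le(h+1)X.$$

A block of class $c$ rejects weight at most $D2^{1-c}$. If it lies within $V_e$ and has mass at least $k$, it contributes at least $k2^{-c}$ to the sum above. At most three other blocks of each class meet $V_e$, namely two straddling blocks and the last one. Hence

$$W\le\frac{2D}{k}(h+1)X+\sum_{c=0}^h3D2^{1-c}=O(\delta X+h^2).$$

The vehicles carrying these rejected parcels are consecutive in Step 6. All but the first and the last carry no other rejected parcels, and any two consecutive vehicles carry parcels of total weight more than 1. There are therefore at most $2W+3$ of them.

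Adding the three cases and applying Proposition 3, we obtain

$$m(e)\le(1+O(\delta))\,x(e)+O(h^42^h).$$

Take $h=\lceil\log(1/\varepsilon)\rceil+h_0$, where $h_0$ is a sufficiently large absolute constant. The running time follows from Propositions 3 to 5. □

**Corollary 1** (total length).

*For every TCVRP instance, a solution of length at most*

$$z_{LP}+O\bigl(\sqrt{z_{LP}L}\,\log^2(z_{LP}/L)\bigr)$$

*can be found in deterministic polynomial time.*

**Proof.**

Compute $x$ by Proposition 2 with all $u_e=n$. Let $\rho=z(x)/L$, so that $2\le z_{LP}/L\le\rho\le z_{LP}/L+2$. Multiplying the bounds of Proposition 6 by $2\ell_e$ and summing gives length at most

$$z_{LP}+L\cdot O\bigl(\varepsilon\rho+\varepsilon^{-1}\log^4(2/\varepsilon)\bigr).$$

Choose $\varepsilon\le1$ within a factor 2 of $\min\{1,\rho^{-1/2}\log^2\rho\}$. Then $\log(2/\varepsilon)=O(\log\rho)$, and both terms in the parentheses are $O(\sqrt\rho\log^2\rho)$. □

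Propositions 2 and 6 also give an approximation scheme when traffic is limited, at the price of exceeding the limits by a controlled amount.

**Corollary 2** (traffic limits).

*Suppose that the limits $u$ admit a fractional solution. Let $0<\varepsilon\le1$ and $C_\varepsilon=\varepsilon^{-1}\log^4(2/\varepsilon)$. In time polynomial in the input size and $\log(2/\varepsilon)$, one can find a solution of length at most $(1+\varepsilon)z_{LP}(u)+O(C_\varepsilon L)$ with at most $(1+\varepsilon)u_e+O(C_\varepsilon)$ vehicles on each edge $e$.*

## 4. Worst case instances

We return to integer weights. The aim is to force many vehicles either to waste capacity or to visit two sites. We combine the 4-partition encoding of Garey and Johnson (1979) with the construction of Behrend (1946), which lets many independent copies of that encoding share a small range of weights.

For large $H$, there is a set $A\subseteq\{0,\dots,H\}$, computable in time polynomial in $H$, such that

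$$|A|\ge H\,2^{-O(\sqrt{\log H})}$$

and such that $a_1+a_2+a_3=3a$ holds in $A$ only when all four numbers are equal. To construct it, put $d=\lceil\sqrt{\log H}\rceil$ and $g=\lfloor H^{1/d}/3\rfloor$. Consider the $g^d\ge H/6^d$ numbers having $d$ digits in base $3g$, all digits less than $g$. The sum of the squares of the digits takes at most $dg^2$ values. Let $A$ be a largest class with a common value. The equation involves no carries, and a point of a sphere is an average of points of that sphere only if they all coincide.

Now take an instance of three-dimensional matching. It has three sets $X_1,X_2,X_3$, each numbered $1,\dots,s$, and $N$ triples. We may assume that each element lies in some triple, so $s\le N$. Deciding whether a perfect matching exists is NP-complete (Garey and Johnson 1979). Put

$$G=10N,\qquad Q=80HG^7,\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,1,-2).$$

For each $a\in A$, create a *copy* consisting of the following $4N$ customers.

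- An element $i\in X_r$ has as many customers as there are triples containing it. One has flag $f=1$ and the others have flag $f=0$. Their weights are
$$Q/4+G^{r-1}+iG^{r+2}+\sigma_rfG^6+aG^7.$$
- A triple $(i_1,i_2,i_3)$ has one customer, of weight
$$Q/4-\sum_{r=1}^3\bigl(G^{r-1}+i_rG^{r+2}\bigr)-3aG^7.$$

Each copy has total weight $NQ$. A *station* consists of all $|A|$ copies, placed on a path of length zero. A route is *full* if it weighs exactly $Q$. It is *perfect* if it is full and lies within one station.

**Proposition 7** (perfect routes).

*Consider an instance made of $K$ stations. If a perfect matching exists, some solution has only perfect routes. Otherwise, every solution has at least $K|A|/4$ routes that are not perfect.*

**Proof.**

All weights lie strictly between $Q/5$ and $3Q/10$. A route therefore has at most four customers, and a full route has exactly four.

For four customers, the total coefficient of each of $G^0,\dots,G^6$ has absolute value less than $G$. The route is thus full if and only if the total coefficients of $G^0,\dots,G^7$ all vanish. The first three conditions say that it has one triple customer and one customer from each $X_r$. The next three say that the elements are those of the triple. The seventh says that the three flags agree. By the choice of $A$, the last says that all four customers have the same value of $a$.

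If a copy is partitioned into full routes, those with flag 1 form a perfect matching. Conversely, given a perfect matching, assign the customers with flag 1 to its triples and those with flag 0 to the other triples. This partitions every copy into full routes.

A perfect route stays within one copy. If there is no perfect matching, each of the $K|A|$ copies therefore has a customer on a route that is not perfect. Such a route contains at most four of these customers. □

We call the instance with triples $(1,1,1)$, $(1,2,2)$, $(2,1,2)$ and $(2,2,1)$ the *parity instance*. Any two of its triples intersect, so it has no perfect matching. Each copy nevertheless contains eight full routes, two through every customer. Giving them value $1/2$ yields a fractional solution with only perfect routes.

**Proposition 8** (optimality of the exponent).

*(a) There are instances on paths, with $\rho=z_{LP}/L$ arbitrarily large, for which*

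$$z^*-z_{LP}\ge\sqrt{z_{LP}L}\;2^{-O(\sqrt{\log\rho})}.$$

*(b) Fix $0<\gamma<1/2$ and $C>0$. Unless P = NP, no polynomial algorithm always returns a solution of length at most $z^*+CL(z^*/L)^{1/2-\gamma}$. This holds even on paths with all data written in unary.*

**Proof.**

Place $Q$ stations on a path, at distances $Q+1,\dots,2Q$ from the depot. Then $L=2Q$. Let $t_i$ be the distance of $v_i$ from the depot, and put

$$z_0=\frac2Q\sum_it_iq_i=N|A|Q(3Q+1).$$

Thus $H\le z_0/L=O(N^8H^2)$.

If the farthest customer of a route $R$ is at distance $t$, the length of $R$ exceeds its customers' share of $z_0$ by

$$2t\Bigl(1-\frac{q(R)}Q\Bigr)+\frac2Q\sum_{v_i\in R}(t-t_i)q_i.$$

Both terms are nonnegative, and both vanish for a perfect route. The first is at least 2 if $R$ is not full. The second is at least $2/5$ if $R$ meets two stations. By Proposition 7, $z^*=z_0$ if a perfect matching exists, and otherwise

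$$z^*\ge z_0+\frac25\cdot\frac{Q|A|}4=z_0+\frac{L|A|}{20}.\tag{2}$$

For (a), use the parity instance. Then $z_{LP}=z_0$ and $H\le\rho=O(H^2)$. The claim follows from (2) and the bound on $|A|$.

For (b), take $H=N^{\lceil4/\gamma\rceil}$. The instance has polynomial size in unary, and

$$(z_0/L)^{1/2-\gamma}=O(N^4H^{1-2\gamma})=O(H^{1-\gamma})=o(|A|).$$

For large $N$, the supposed algorithm would return a length below $z_0+L|A|/20$ exactly when a perfect matching exists. □

**Corollary 3** (the additive term).

*For no fixed $0<\gamma<1$ can the additive term of Proposition 6 be replaced by $O(\varepsilon^{-1+\gamma})$, even on paths and with unlimited running time.*

**Proof.**

Taking $\varepsilon=\rho^{-1/(2-\gamma)}$ would give $z^*-z_{LP}=O(L\rho^{(1-\gamma)/(2-\gamma)})$. This exponent is below $1/2$, contrary to Proposition 8(a). □

One might finally hope to choose $\varepsilon$ separately for each edge, so that the relative error vanishes on every edge with heavy traffic. On general trees this is impossible.

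**Proposition 9** (the multiplicative term).

*There is no function $F(t)=t+o(t)$ such that every fractional solution $x$ on every tree admits an integer solution with $m(e)\le F(x(e))$ for all $e$.*

**Proof.**

Suppose that $F$ exists. Use the parity instance, and fix $H$ so large that $F(4|A|)\le4|A|+|A|/8$. Join the depot to a hub by an edge $e_0$, and join the hub to $K$ stations by edges $e_1,\dots,e_K$. The fractional solution made of perfect routes has $x(e_0)=4K|A|$, and $x(e_j)=4|A|$ for $j\ge1$.

In the corresponding integer solution, let $r$ routes meet several stations, and let $r'$ routes fail to be full. The total weight is $4K|A|Q$, so

$$m(e_0)\ge4K|A|+r'/Q.$$

Also,

$$m(e_0)+r\le\sum_{j=1}^Km(e_j)\le4K|A|+K|A|/8.$$

Hence $r\le K|A|/8$, and Proposition 7 gives $r'\ge K|A|/8$. It follows that

$$m(e_0)\ge\Bigl(1+\frac1{32Q}\Bigr)x(e_0).$$

Since $Q$ is fixed, this exceeds $F(x(e_0))$ for large $K$. □
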